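\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KS}{\textit{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\begin{document}
\title{Every round of public discussion can increase\\ the secret-key capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold correlated data and talk over a public channel in order to agree on a secret key. If the eavesdropper has no a priori information, one message gives a key of asymptotically optimal length. How many messages are needed if she has some?

We show that no fixed number is enough, and that the key length can depend on the number of messages in an essentially arbitrary monotone way. In the model of Maurer and Ahlswede--Csisz\'ar (many independent copies of a finite source, private randomness, messages of unlimited length), every finite nondecreasing sequence of nonnegative numbers is, up to any prescribed positive error, the sequence of capacities of some source with $1,2,\ldots$ messages. In particular, for every $r$ there is a source where $r+1$ messages give one secret bit per copy and $r$ messages give almost nothing. We prove a similar statement, with logarithmic precision, for individual strings and Kolmogorov complexity. Both proofs use a variant of an eavesdropper invented by An.~Muchnik.
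\end{abstract}

\section{Key agreement with an informed eavesdropper}

Muchnik~\cite{muchnik} studied secret transmission when both the recipient and the eavesdropper have a priori information. He found that the attainable secrecy can depend drastically on the length of the message. Here we let the two legitimate parties talk to each other, put no bound on lengths, and ask how secrecy depends on the \emph{number} of messages. In this section we state the answer and explain the idea of the proof.

\subsection*{Secret-key capacity}

We recall the model of~\cite{maurer,ac}. A \emph{source} is a triple $(X,Y,Z)$ of random variables with finite ranges. Take $N$ independent copies of it. Alice gets the copies of $X$, Bob gets the copies of $Y$, and Eve gets the tuple $\bZ$ of copies of $Z$. Alice and Bob also have private random variables $\rho_A,\rho_B$ with finite ranges, independent of each other and of the source.

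They send $r$ messages in turn, and either of them may start. Each message is a function of the sender's data and the earlier messages. Eve reads the whole transcript $F$. Then the parties compute keys $K$ and $K'$.

A rate $s$ is \emph{achievable} if for every $\eta>0$ and all sufficiently large $N$ some protocol produces keys of $\lfloor sN\rfloor$ bits such that
$$
\Pr[K\ne K']\le\eta,\qquad H(K|F,\bZ)\ge(s-\eta)N.
$$
(By Fano's inequality, it does not matter whose key is called $K$. All logarithms are binary.) Let $S_r$ be the supremum of the rates achievable with $r$ messages. Then
$$
S_1\le S_2\le\ldots\le I(X:Y),
$$
and the last bound holds even when the number of messages grows with $N$~\cite{maurer,ac}. If $Z$ is constant, all these numbers are equal. In general, as we show, only monotonicity survives.

\begin{theorem}\label{th:main}
Let $0\le s_1\le\ldots\le s_R$ and $\varepsilon>0$ be real numbers. There exists a source such that
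$$
|S_r-s_r|\le\varepsilon\quad\text{for }r=1,\ldots,R,\qquad\text{and}\qquad I(X:Y)\le s_R+\varepsilon.
$$
\end{theorem}

For example, let $s_1=\ldots=s_{R-1}=0$ and let $s_R$ be large. With $R$ messages the parties do almost as well as if Eve knew nothing. With $R-1$ messages, however long, they get almost no key. So protocols with a fixed number of messages cannot approximate the secret-key capacity of all sources within a constant factor, or within an additive constant.

\textbf{Remark}. The error $\varepsilon$ cannot be removed: if some $S_r$ is positive, then so is $S_2$. This observation goes back to Orlitsky and Wigderson~\cite{ow}. One fixes a good transcript of the long protocol, lets each party announce the blocks in which its data agree with this transcript, and applies a one-way protocol to the blocks accepted by both.

\subsection*{Earlier results}

Ahlswede and Csisz\'ar~\cite{ac} found a formula for the capacity with one message, and it has been known since~\cite{maurer,ac} that two-way discussion can do better. Gohari and Anantharam~\cite{ga} gave a lower bound that uses arbitrarily many messages. The upper bounds in these papers apply to all interactive protocols at once, so they do not distinguish $r$ messages from $r+1$. We know of no published proof that $S_r<S_{r+1}$ is possible for every $r$.

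Two kinds of round separations come closest to Theorem~\ref{th:main}. Chitambar and Hsieh~\cite{ch} constructed distributions from which a secret bit can be extracted in $r$ rounds but not in fewer. Their result concerns exact extraction from a single copy and does not bound the rate. Bafna, Ghazi, Golowich and Sudan~\cite{bggs}, and then Golowich and Sudan~\cite{gs} for many copies, showed that additional rounds can greatly reduce the \emph{communication} needed to get a key. Their eavesdropper has no a priori information, so one long message is still optimal. Like them, we use pointer chasing; the round-by-round analysis follows the pattern of Nisan and Wigderson~\cite{nw}.

For individual strings $x,y$ and an uninformed eavesdropper, Romashchenko and Zimand~\cite{rz} proved that the optimal key length is $I(x:y)$ with logarithmic precision, and that one message attains it. Theorem~\ref{th:strings} below shows that an informed eavesdropper changes this picture too.

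\subsection*{Muchnik's eavesdropper}

In the negative example of~\cite{muchnik}, Eve holds a random function whose graph passes through the true pair of strings (see~\cite{crz} for a version with polynomials). In effect she has a list in which the true pair is hidden among random decoys.

We give her such a list by means of a hash value of the pair $(x,y)$. Alice and Bob do not know the hash function. If their transcript contains little information about $(x,y)$, many decoys survive and the list is useless. If it contains a lot, only the true pair survives and Eve learns everything. So the parties must be economical although communication is free, and the methods of communication complexity become applicable.

With many copies there is a further difficulty. The parties may mix the copies, spending much information on some and little on others, and they may choose these copies adaptively. Lemma~\ref{lem:eve} deals with this.

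\section{The construction}

\subsection*{Tables, pointers and hash values}

Fix nonnegative integers $n_1,\ldots,n_R$ with sum $n\ge1$, and write $n_{\le r}=n_1+\ldots+n_r$. The constants in $O(\cdot)$ may depend on $R$. Two more parameters, $p>n$ and $D\le2^p$, will be chosen later.

Identify the field $\mathbb{F}$ of size $2^p$ with the set of $p$-bit strings. Divide the first $n$ positions into \emph{blocks} of lengths $n_1,\ldots,n_R$. A \emph{table} is a polynomial over $\mathbb{F}$ of degree less than $D$. It takes $Dp$ bits, and its values at any $D$ distinct points can be prescribed arbitrarily.

By \emph{player $i$} we mean Alice if $i$ is odd and Bob if $i$ is even. Player~1 gets an element $v_1\in\mathbb{F}$. For $i=2,\ldots,R+1$, player $i$ gets a table $T_i$. Let $x$ and $y$ be everything given to Alice and to Bob. The pair $w=(x,y)$ has $L=p+RDp$ bits. For $i=1,\ldots,R$ define successively:
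\begin{itemize}
\item the \emph{pointer} $u_i$, which is $v_i$ with the first $n$ bits replaced by zeros;
\item the string $\kappa_i$, which is the $i$th block of $v_i$;
\item the next value $v_{i+1}=T_{i+1}(u_i)$.
\end{itemize}
The pair $w$ is \emph{consistent} if, for every $i\le R$, the $i$th block of $v_{i+1}$ also equals $\kappa_i$.

For a uniformly random $w$ the values $v_1,\ldots,v_{R+1}$ are independent and uniform, and different consistency conditions involve different bits. Hence there are $2^{L-n}$ consistent pairs. Moreover, the string
$$
V=(u_1,\ldots,u_R,\kappa_1,\ldots,\kappa_R),
$$
written without the padding zeros, has length $|V|=R(p-n)+n\le Rp$ and takes each value on exactly $2^\delta$ consistent pairs, where
$$
\delta=L-n-|V|\ge L-(R+1)p.
$$

Eve gets $z=(t,h_t(w))$. Here $t$ is an element of the field of size $2^L$, and $h_t(w)$ consists of the first $\delta$ coordinates of the product $tw$ in a fixed binary basis. For $w\ne w'$ and a uniformly random $t$, the equality $h_t(w)=h_t(w')$ has probability $2^{-\delta}$.

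The \emph{pointer protocol} with $r\le R$ messages is the obvious one: for $i=1,\ldots,r$, player $i$ computes $v_i$ and announces $u_i$. Then player $r+1$ computes $v_{r+1}$. If $w$ is consistent, both parties now know $\kappa_1,\ldots,\kappa_r$, which is $n_{\le r}$ bits in total. We will show that no protocol with $r$ messages does much better.

\subsection*{Following the pointers}

First we collect the inequalities common to both of our upper bounds. Let $A$ and $B$ be the data of Alice and Bob, including their private randomness. Suppose they contain the two halves of $m\ge0$ consistent pairs, and let $W$ be the tuple of these pairs. The joint distribution is arbitrary. The symbols $v_i,u_i,\kappa_i,T_i$ now denote $m$-tuples.

Consider any protocol with $r\le R$ messages. Write its transcript as $F=(F_0,\ldots,F_r)$, where $F_i$ is sent by player $i$. One of $F_0,F_r$ is empty, depending on who starts. Let $K$ be the key of player $r$ and $K'$ the other key.

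Imagine that player $i$ announces $v_i$ together with $F_i$, that player $r$ also announces $K$, and that the players then announce $v_{r+1},\ldots,v_R$. Let $G_i$ be everything announced up to step $i$. Thus $G_i$ consists of $v_1,\ldots,v_i$, the messages $F_j$ with $j\le i$, and (if $i\ge r$) the key $K$.

\begin{lemma}\label{lem:chain}
Let $J\ge I(A:B)$, $e=H(K|K')$ and $\beta=mL-H(W|F)$. Then
\begin{equation}\label{eq:key}
H(K|F)\le J+e-\sum_{i=r+1}^{R}I(u_i,\kappa_i:T_{i+1}\,|\,G_{i-1}),
\end{equation}
and for $i=1,\ldots,R$ we have
\begin{align}
H(u_i|T_{i+1},G_{i-1})&\ge H(v_i|G_{i-1})-J-nm,\label{eq:pointer}\\
H(v_{i+1}|G_i)&\ge I(u_i,v_{i+1}:T_{i+1}\,|\,G_{i-1})-J,\label{eq:next}\\
H(T_{i+1}|G_{i-1})&\ge mDp-(\beta+J+e+Rmp).\label{eq:table}
\end{align}
\end{lemma}

Inequality~\eqref{eq:key} says that mutual information which remains in the later links of the chain is not available for the key. The other three will be used to show that it does remain there.

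\textbf{Proof}. If a message $M$ is a function of $A$ and $G$, the chain rule gives
$$
I(A:B|G)=I(M:B|G)+I(A:B|G,M),\eqno(*)
$$
and symmetrically for Bob. So announcements never increase the conditional mutual information of $A$ and $B$. Player $i$ can compute $G_i$ from $G_{i-1}$ and his or her own data. Therefore $I(A:B|G_i)\le J$ for all $i$. Likewise $I(A:B|F)\le J$. We also have $I(A:B|G_r)\le I(A:B|F,K)$, since $v_1,\ldots,v_r$ could be announced after $F$ and $K$.

Apply $(*)$ to the message $K$ with condition $F$. The other player knows $K'$, so
$$
H(K|F)-e\le I(A:B|F)-I(A:B|F,K)\le J-I(A:B|G_r).
$$
For $i>r$ the only announcement at step $i$ is $v_i$. It determines $u_i$ and $\kappa_i$, and its recipient holds $T_{i+1}$. By $(*)$,
$$
I(A:B|G_{i-1})-I(A:B|G_i)\ge I(u_i,\kappa_i:T_{i+1}\,|\,G_{i-1}).
$$
Summing over $i>r$ gives~\eqref{eq:key}.

For every $i$ we have $I(G_i:T_{i+1}|G_{i-1})\le I(A:B|G_{i-1})\le J$. This gives~\eqref{eq:pointer}, because $G_i$ contains $v_i$, and $u_i$ is obtained from $v_i$ by erasing $nm$ bits. It also gives~\eqref{eq:next}:
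$$
I(u_i,v_{i+1}:T_{i+1}|G_{i-1})\le I(G_i,v_{i+1}:T_{i+1}|G_{i-1})\le J+H(v_{i+1}|G_i).
$$
Finally, $G_{i-1}$ is a function of $F,K,v_1,\ldots,v_R$, and $H(K|F)\le J+e$ by~\eqref{eq:key}. Hence $H(W|G_{i-1})\ge mL-(\beta+J+e+Rmp)$. The part of $W$ outside $T_{i+1}$ has $m(L-Dp)$ bits, and~\eqref{eq:table} follows.~$\Box$

\section{Individual strings}

We begin with Kolmogorov complexity, where there is only one copy and the idea is easier to see. We write $\KS$ for plain complexity, and in this section $I$ is algorithmic mutual information. The chain rule and the basic inequalities hold with logarithmic precision~\cite{suv}.

Let Alice, Bob and Eve hold strings $x,y,z$. A \emph{run with $r$ messages and precision $\varepsilon$} consists of strings $\rho_A,\rho_B$, a sequence $F$ of $r$ messages with alternating senders, and a key $k$. Put $A=(x,\rho_A)$ and $B=(y,\rho_B)$. We require that
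\begin{itemize}
\item $\KS(\rho_A,\rho_B|x,y,z)\ge|\rho_A|+|\rho_B|-\varepsilon$;
\item each message has complexity at most $\varepsilon$ given the earlier messages and the sender's data ($A$ or $B$);
\item $\KS(k|A,F)\le\varepsilon$ and $\KS(k|B,F)\le\varepsilon$;
\item $\varepsilon$ is at least the logarithm of the total length of all these strings, including $x,y,z$.
\end{itemize}
This covers the typical successful runs of randomized algorithms, even if they get logarithmic advice that depends on all three inputs.

\begin{theorem}\label{th:strings}
For all nonnegative integers $n_1,\ldots,n_R$ with sum $n\ge2$ there exist strings $x,y,z$ of length $O(n^2)$ such that for every $r=1,\ldots,R$:

\textup{(a)} the pointer protocol with $r$ messages gives a key $k$ of length $n_{\le r}$ with $\KS(k|F,z)\ge n_{\le r}-O(\log n)$;

\textup{(b)} every run with $r$ messages and precision $\varepsilon$ has $\KS(k|F,z)\le n_{\le r}+O(\varepsilon)$.
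\end{theorem}

\subsection*{Looking into a table}

We need to know that $\ell$ bits of an almost random table, read at an unpredictable place, carry about $\ell$ bits of information about the table. The place is allowed to be correlated with the table.

\begin{lemma}\label{lem:lookupC}
Let $T$ be a table, $u\in\mathbb{F}$, and let $G$ be a string. Let $\xi$ consist of $\ell$ consecutive bits of $T(u)$. If $\KS(T|G)\ge Dp-\Delta$, then
$$
\KS(u|T,G)=O(\log Dp)\qquad\text{or}\qquad I(u,\xi:T|G)\ge\ell-\Delta/D-O(\log Dp).
$$
\end{lemma}

\textbf{Proof}. Let $\alpha=\KS(u,\xi|G)$, and let $U$ be the set of pairs $(u',\xi')$ of complexity at most $\alpha$ given $G$. Say that a table $T'$ \emph{passes through} $(u',\xi')$ if the chosen bits of $T'(u')$ form $\xi'$. Choose an integer $g$ such that $T$ passes through at least $2^g$ and fewer than $2^{g+1}$ pairs of $U$. Enumerating these pairs, we get $\KS(u,\xi|T,G)\le g+O(\log Dp)$. If $2^g<2D$, the first alternative holds.

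Otherwise, count the tables that pass through at least $2^g$ pairs of $U$. Each of them passes through at least $2^{(g-1)D}$ sequences of $D$ pairs from $U$ with distinct first components. There are at most $2^{(\alpha+1)D}$ such sequences, and exactly $2^{(p-\ell)D}$ tables pass through each. So we have at most $2^{(p-\ell+\alpha-g+2)D}$ tables. They can be enumerated given $G$ and the parameters, and $T$ is among them. Thus
$$
Dp-\Delta\le(p-\ell+\alpha-g+2)D+O(\log Dp).
$$
Since $I(u,\xi:T|G)\ge\alpha-g-O(\log Dp)$, the second alternative holds.~$\Box$

\subsection*{Proof of Theorem~\ref{th:strings}}

Let $p=4n$ and $D=n$, so $L=O(n^2)$. Choose a consistent pair $w=(x,y)$ and a multiplier $t$ with $\KS(w,t)\ge2L-n$. Let $z=(t,h_t(w))$. We omit additive terms $O(\varepsilon)$; in part~(a) we take $\varepsilon=\log n$.

We use a standard property of hashing:
$$
\text{if }\ \KS(w|G)\le\delta\ \text{ and }\ \KS(t|w,G)\ge L,\ \text{ then }\ \KS(w|G,z)=0.\eqno(**)
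$$
To check it, consider the strings $w'\ne w$ with $\KS(w'|G)\le\KS(w|G)$. For a random multiplier, on average at most $2^{O(\varepsilon)}$ of them have the same hash value as $w$. The multipliers that give more than $2^j$ such collisions form a fraction at most $2^{O(\varepsilon)-j}$, and they can be enumerated given $w$, $G$ and the parameters. So for some $j=O(\varepsilon)$ our $t$ is not among them. Given $G$ and $z$, we can then specify $w$ by its number in a list of at most $2^j+1$ strings.

(a) Apply $(**)$ with $G=V$. It shows that $V$ and $z$ determine $w$ and $t$. Hence
$$
\KS(V|z)\ge(2L-n)-(L+\delta)=|V|.
$$
So $V$ is incompressible given $z$, and its part $\kappa_1\ldots\kappa_r$ is incompressible given $z,u_1,\ldots,u_r$.

(b) The assumptions give $\KS(w,t,\rho_A,\rho_B)\ge2L-n+|\rho_A|+|\rho_B|$. Comparing this with the lengths, and using $\KS(w)\le L-n$, we get
$$
I(A:B)\le n,\qquad I(A:B|w)=0,\qquad \KS(v_1|B)\ge p-n,\qquad \KS(t|A,B)\ge L.
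$$
The transcript is simple given $A$ and $B$, so $\KS(t|w,F)\ge L$ as well. There are two cases.

\emph{The parties said too much}: $\KS(w|F)\le\delta$. By $(**)$, Eve can find $w$. The key is simple for both parties, so by $(*)$
$$
\KS(k|F,z)\le\KS(k|F,w)\le I(A:B|F,w)\le I(A:B|w)=0.
$$

\emph{The parties said little}: $\KS(w|F)>\delta=L-O(n)$. The proof of Lemma~\ref{lem:chain} uses only a bounded number of basic inequalities. So it applies to complexities, with $m=1$, $J=n$, $e=0$ and $\beta=O(n)$. By~\eqref{eq:key}, $\KS(k|F)\le n$. We may therefore assume that $\varepsilon/n$ is below a small constant, since otherwise there is nothing to prove. By~\eqref{eq:table}, Lemma~\ref{lem:lookupC} applies to $T_{i+1}$ and $G_{i-1}$ with $\Delta/D=O(1)$.

We claim that $\KS(v_i|G_{i-1})\ge p-n$ for all $i$. For $i=1$ this holds because $G_0$ is simple given $B$. If it holds for $i$, then~\eqref{eq:pointer} gives $\KS(u_i|T_{i+1},G_{i-1})\ge p-3n=n$, which excludes the first alternative of Lemma~\ref{lem:lookupC}. The second alternative with $\ell=p$, together with~\eqref{eq:next}, gives the claim for $i+1$.

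Now use Lemma~\ref{lem:lookupC} with $\ell=n_i$. By consistency, $\kappa_i$ is a block of $T_{i+1}(u_i)$, so $I(u_i,\kappa_i:T_{i+1}|G_{i-1})\ge n_i$. Then~\eqref{eq:key} gives
$$
\KS(k|F,z)\le\KS(k|F)\le n-(n_{r+1}+\ldots+n_R)=n_{\le r}.\eqno\Box
$$

\section{Many copies and open questions}

We return to Shannon entropy. The source is now a uniformly random consistent pair $(X,Y)$ together with $Z=(t,h_t(X,Y))$, where $t$ is uniform and independent of the pair. We take $D=p^2$ and $p\ge32$, so that $D2^{-p/2}\le1/p$.

Theorem~\ref{th:strings} does not bound the capacity of this source, because a protocol may process many copies jointly. We need versions of Lemma~\ref{lem:lookupC} and of the two-case argument that work for any number of copies.

\subsection*{Looking into many tables}

\begin{lemma}\label{lem:lookupH}
Let $T=(T^1,\ldots,T^m)$ be tables, let $u=(u^1,\ldots,u^m)$ be elements of $\mathbb{F}$, and let $G$ be a random variable, all with an arbitrary joint distribution. Fix $\ell$ bit positions, and let $\xi$ list the bits of $T^1(u^1),\ldots,T^m(u^m)$ in these positions. If
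$$
H(T|G)\ge mDp-\Delta\qquad\text{and}\qquad H(u|T,G)\ge mp-d,
$$
then
$$
I(u,\xi:T|G)\ge\ell m-\frac{\Delta}{D}-\frac{\ell(2d+3m)}{p}.
$$
\end{lemma}

\textbf{Proof}. Draw $D$ samples of $(u,\xi)$, independently given $(T,G)$. By conditional independence, their joint information about $T$ given $G$ is at most $D\cdot I(u,\xi:T|G)$.

Let $\nu_j$ be the number of distinct values of $u^j$ among the samples. The samples leave $2^{Dp-\ell\nu_j}$ possibilities for $T^j$. Hence
\begin{equation}\label{eq:samples}
D\cdot I(u,\xi:T|G)\ge\ell\sum_j\E\nu_j-\Delta.
\end{equation}

Call a value of $u^j$ \emph{heavy} if its conditional probability given $(T,G)$ exceeds $2^{-p/2}$. Let $\pi_j$ be the probability that $u^j$ is heavy. For each value of $(T,G)$ there are at most $2^{p/2}$ heavy values, so $H(u^j|T,G)\le1+p-\pi_jp/2$. Summing over $j$ gives $\sum_j\pi_j\le2(d+m)/p$.

A sampled value that is not heavy occurs in another sample with probability at most $D2^{-p/2}\le1/p$. So $\E\nu_j\ge D(1-\pi_j-1/p)$. Substituting this into~\eqref{eq:samples} completes the proof.~$\Box$

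\subsection*{What the eavesdropper can decode}

The next lemma divides the copies into two groups. Eve can reconstruct the first group with two bits of advice per copy. About the second group the transcript says little, even when the first is known. The lemma assumes nothing about the structure of the copies or the origin of the transcript.

For $\sigma\subset\{1,\ldots,N\}$ we write $\bar\sigma$ for the complement and $\bW^\sigma$ for the subtuple of $\bW$ with indices in $\sigma$.

\begin{lemma}\label{lem:eve}
Let $\bW=(W^1,\ldots,W^N)$ be a tuple of $L$-bit strings, jointly distributed with a random variable $F$. Let $\bZ$ consist of the pairs $(t^j,h_{t^j}(W^j))$, where the $t^j$ are uniform, independent of each other and independent of $(\bW,F)$. Then there is a set $\Gamma\subset\{1,\ldots,N\}$, determined by $(\bW,F)$, such that $\Theta=(\Gamma,\bW^{\bar\Gamma})$ satisfies
$$
H(\Theta|F,\bZ)\le2N,\qquad H(\bW^\Gamma|F,\Theta)\ge\delta\,\E|\Gamma|-N.
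$$
\end{lemma}

\textbf{Proof}. For values $w$ of $\bW$ and $f$ of $F$, put
$$
P_\sigma=\Pr[\bW^{\bar\sigma}=w^{\bar\sigma}\mid F=f].
$$
Let $\Gamma$ be the set $\sigma$ that maximizes $2^{-\delta|\sigma|}P_\sigma$, with ties broken in a fixed way.

We start with the second inequality. Comparison with the empty set gives $P_\varnothing\le2^{-\delta|\Gamma|}P_\Gamma$. Taking logarithms and expectations, we get
$$
H(\bW|F)\ge\delta\,\E|\Gamma|+\E\log(1/P_\Gamma).
$$
For each $f$, the numbers $2^{-N}P_\sigma$ form a probability distribution on the pairs $(\sigma,w^{\bar\sigma})$. Entropy does not exceed cross-entropy, so $H(\Theta|F)\le N+\E\log(1/P_\Gamma)$. It remains to subtract, since $H(\bW|F)=H(\Theta|F)+H(\bW^\Gamma|F,\Theta)$.

For the first inequality, tell Eve the set $\Gamma=\sigma$; this costs $N$ bits. She gives each candidate $\omega$ for $\bW^{\bar\sigma}$ the weight $\Pr[\bW^{\bar\sigma}=\omega\mid F=f]$ if it agrees with her hash values, and weight zero otherwise. Let $Q$ be the total weight. After normalization the true candidate has probability $P_\Gamma/Q$. By the cross-entropy bound,
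$$
H(\bW^{\bar\Gamma}|F,\bZ,\Gamma)\le\E\log(Q/P_\Gamma).
$$

Fix $w$ and $f$. This fixes $\Gamma$, while the multipliers remain independent and uniform. Consider the candidates that differ from the true one exactly at the indices of a set $\tau\subset\bar\Gamma$. Each of them agrees with the hash values with probability $2^{-\delta|\tau|}$, and their total probability given $f$ is at most $P_{\Gamma\cup\tau}$. By the choice of $\Gamma$, we have $2^{-\delta|\tau|}P_{\Gamma\cup\tau}\le P_\Gamma$.

Summing over $\tau$, we see that the average of $Q$ over the multipliers is at most $2^NP_\Gamma$. By Jensen's inequality, $\E\log(Q/P_\Gamma)\le N$.~$\Box$

\subsection*{Main result}

\begin{theorem}\label{th:source}
If $p$ is sufficiently large in terms of $n$ and $R$, then the source described above has $I(X:Y)\le n$ and
$$
n_{\le r}-1\le S_r\le n_{\le r}+4\qquad\text{for }r=1,\ldots,R.
$$
\end{theorem}

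Note that the errors $1$ and $4$ do not depend on $n$. This is what will let us scale them down.

\textbf{Proof}. We have $I(X:Y)\le n$ because $H(X)+H(Y)\le L$ and $H(X,Y)=L-n$.

\emph{Lower bound}. Given $V$, the pair $(X,Y)$ is uniform on $2^\delta$ values. So the collision probability of its hash value, averaged over $t$, is at most $2\cdot2^{-\delta}$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, $H(h_t(X,Y)|t,V)\ge\delta-1$, and hence $I(V:Z)\le1$. Since $V$ is uniform,
$$
H(\kappa_1,\ldots,\kappa_r\mid u_1,\ldots,u_r,Z)\ge n_{\le r}-1.
$$
Run the pointer protocol on all copies in parallel. Then apply privacy amplification~\cite{bbcm,mw}: if both parties know many independent copies of a variable $\kappa$, and Eve knows the corresponding copies of $Z'$, then a random hash function extracts a key at any rate below $H(\kappa|Z')$. This function can be included in the first message.

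\emph{Upper bound}. Consider any protocol with $r$ messages on $N$ copies, and let $K$ be the key of player $r$. We prove that
\begin{equation}\label{eq:converse}
H(K|F,\bZ)\le(n_{\le r}+4)N+2H(K|K').
\end{equation}
This is enough: for the protocols in the definition of an achievable rate, Fano's inequality gives $H(K|K')\le1+\eta sN$.

Apply Lemma~\ref{lem:eve} to the tuple $\bW$ of all $N$ pairs and to the transcript $F$. Its first inequality gives
\begin{equation}\label{eq:reveal}
H(K|F,\bZ)\le2N+H(K|F,\Theta).
\end{equation}

Fix a value $(\sigma,\omega)$ of $\Theta$, and put $m=|\sigma|$. The copies outside $\sigma$ are now constants. So we may regard the protocol as working with data $A$ and $B$ that consist of the two halves of $\bW^\sigma$ and the private random variables. The condition $\Gamma=\sigma$ distorts the distribution of these data, and we have to bound the distortion. Let
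$$
\lambda=-\log\Pr[\Gamma=\sigma\mid\bW^{\bar\sigma}=\omega],\qquad J=nm+\lambda.
$$
Compare the conditional distribution of $(A,B)$ with the product distribution in which all $mL$ bits are uniform and $\rho_A,\rho_B$ have their original distributions. The condition $\bW^{\bar\sigma}=\omega$ alone does not affect $(A,B)$. Consistency multiplies probabilities by at most $2^{nm}$, and the condition $\Gamma=\sigma$ multiplies them by at most $2^\lambda$. So the Kullback--Leibler divergence from the product distribution is at most $J$. In particular,
$$
I(A:B)\le J,\qquad H(v_1|B)\ge mp-J.
$$
Here and up to~\eqref{eq:fixed}, entropies refer to the conditional distribution.

Apply Lemma~\ref{lem:chain} to $W=\bW^\sigma$, with $e$ and $\beta$ as defined there. Put $\gamma=J+e+\beta/p$. Since $m\le nm\le\gamma$, inequality~\eqref{eq:table} lets us use Lemma~\ref{lem:lookupH} for $T_{i+1},u_i,G_{i-1}$ with $\Delta=(R+1)p\gamma$. Then $\Delta/D=O(\gamma/p)$.

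Let $d_i=mp-H(v_i|G_{i-1})$. We have $d_1\le J$, since $G_0$ is a function of $B$. By~\eqref{eq:pointer}, we may take $d=d_i+2\gamma$ in Lemma~\ref{lem:lookupH}. For $\ell=p$, this lemma and~\eqref{eq:next} give
$$
d_{i+1}\le J+\Delta/D+2(d_i+2\gamma)+3m\le2d_i+O(\gamma).
$$
Hence $d_i=O(\gamma)$ for all $i\le R$. For $\ell=n_i$, the same lemma now gives
$$
I(u_i,\kappa_i:T_{i+1}\,|\,G_{i-1})\ge n_im-O(n\gamma/p).
$$
This is where we need the pointers to be much longer than the key. Substituting into~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:fixed}
H(K|F)\le n_{\le r}\,m+\lambda+e+O(n\gamma/p).
\end{equation}

It remains to average over $\Theta$. We have $m\le N$ and $\E e\le H(K|K')$. Next,
$$
\E\,2^\lambda\le\sum_{\sigma}\sum_{\omega}\Pr[\bW^{\bar\sigma}=\omega]=2^N,
$$
so $\E\lambda\le N$. The second inequality of Lemma~\ref{lem:eve} gives
$$
\E\beta=L\,\E|\Gamma|-H(\bW^\Gamma|F,\Theta)\le(L-\delta+1)N=O(pN).
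$$
Thus $\E\gamma\le O(nN)+H(K|K')$. If $p$ exceeds $n^2$ by a sufficiently large factor (depending on $R$), the last term of~\eqref{eq:fixed} averages to at most $N+H(K|K')$. Therefore
$$
H(K|F,\Theta)\le(n_{\le r}+2)N+2H(K|K').
$$
Together with~\eqref{eq:reveal}, this proves~\eqref{eq:converse}.~$\Box$

\medskip
\textbf{Proof of Theorem~\ref{th:main}}. Take a large integer $q$, and choose $n_1,\ldots,n_R$ so that $n_{\le r}=\lfloor qs_r\rfloor+1$. The new source behaves as the source of Theorem~\ref{th:source} with probability $1/q$. Otherwise it gives a special blank symbol to all three participants.

The pointer protocol on the non-blank copies, followed by privacy amplification, gives $S_r\ge(n_{\le r}-1)/q$. Conversely, the set of blank copies is known to everybody. For each value of this set, any protocol becomes a protocol on the remaining copies, and~\eqref{eq:converse} applies to it. The expected number of remaining copies is $N/q$, so averaging gives $S_r\le(n_{\le r}+4)/q$. Hence $|S_r-s_r|\le5/q$.

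The mutual information of the new source is at most $n/q\le s_R+1/q$ plus the entropy of a coin with bias $1/q$. For large $q$ all the errors are less than $\varepsilon$.~$\Box$

\bigskip
\textbf{Open questions}

\begin{enumerate}
\item Our alphabets grow with the number of messages. Is the number of messages needed to come within $\varepsilon$ of the secret-key capacity bounded by a function of $\varepsilon$ and the alphabet sizes?

\item Does Theorem~\ref{th:strings} remain true, with the same precision, for strings of length $O(n)$?

\item Does an analogue of Theorem~\ref{th:main} hold in the channel model of~\cite{maurer,ac}, where Alice chooses $X$ herself? Our proof needs her data to be random.
\end{enumerate}

\end{document}
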